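# A Locality Barrier for Score-Based Calibration Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove sample complexity lower bounds for the Kernel Calibration Conditional Stein Discrepancy (KCCSD) test that hold for every choice of its two scalar kernels. They extend to all *local* tests. Such a test may use the whole score function of each prediction on a ball of radius $\varrho$ around the observed target, together with a global summary of the prediction of polynomial VC dimension.

We construct models on $\mathbb R^d$ whose credible regions have vanishing coverage, although predictions and true posteriors are strongly log-concave with condition number at most 3. If $\varrho=o(\sqrt d/\log^{3/2}d)$, no valid local test detects them from polynomially many samples. With radius $6\sqrt d$ and unrestricted computation, a constant number of samples suffices.

We also study such models when the input is independent of a standard Gaussian target, and the prediction typically makes that target $e^v$ times less likely than the prior does. For $4\le v\le cd/\log^2d$, the best KCCSD test then needs $\exp(\widetilde\Theta(\sqrt{d/v}))$ samples in the worst case. The generalized Fisher divergence kernel attains this exponent up to a factor $\log d$.

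## 1 Introduction

Posterior approximations in simulation-based inference are often unnormalized, and they can be overconfident (Hermans et al., 2021). Kernel calibration tests (Widmann et al., 2021) address overconfidence, but they integrate against each prediction. Glaser et al. (2023) removed these integrals. Their KCCSD test combines the conditional Stein discrepancy of Jitkrittum et al. (2020) with new kernels between unnormalized densities. They prove universality of these kernels, and suggest that other base measures or diffusion-based kernels may work better. We ask how much any such change can achieve.

Known limitations do not answer this question.

- Score-based methods overlook the weights of well-separated modes (Wenliang and Kanagawa, 2020). That failure is tied to poor isoperimetry (Koehler et al., 2023), which strong log-concavity excludes.
- Ramdas et al. (2015) show that specific kernels lose power in high dimension.
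- Cribeiro-Ramallo et al. (2025) and Gogolashvili (2026) bound the error of estimating a given Stein discrepancy. They do not bound the power of the best one.
- The closest result we know is by Gopalan et al. (2024): testing the distance to calibration takes exponentially many samples in the number of classes. Their alternatives defeat every test, so they do not isolate the cost of working with scores.

On the positive side, Modrák et al. (2023) show that checks of Bayesian computation gain sensitivity from quantities that depend jointly on data and parameter. The score of the prediction at the observed target is such a quantity, so one may hope that it exposes gross miscalibration.

**Contributions.** We show that it need not, even when the score is known on a large ball around the target. Section 3 defines local tests, a class that contains the KCCSD test with arbitrary scalar kernels. Section 4 gives superpolynomial lower bounds for local tests of polynomial capacity. The bounds hold for well-conditioned log-concave models, even if the test is designed with full knowledge of both hypotheses. Section 5 shows that the radius in these bounds is optimal up to logarithms. It also shows that, for inputs independent of a Gaussian target, no scalar kernels improve on the exponent attained by those of Glaser et al. by more than a factor $O(\log d)$.

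## 2 Background

**Notation.** Throughout, $d\ge8$, and $c,C$ are positive universal constants that may change between occurrences. We identify distributions with their densities. We write $\gamma=\mathcal N(0,I_d)$ for the reference prior, $s_p=\nabla\log p$ for the score, and $B(y,\varrho)$ for the closed Euclidean ball.

### 2.1 Calibration and the KCCSD Test

A model maps an input $X$ to a prediction $P=P_{|X}$ for a target $Y\in\mathbb R^d$. It is *calibrated* if the conditional law of $Y$ given $P$ is $P$. Its *coverage* at level $1-\alpha$ is the probability that $Y$ lies in the highest density region of $P$ of mass $1-\alpha$. Calibrated models have coverage at least $1-\alpha$ (Glaser et al., 2023).

Take a kernel $k$ on predictions and a kernel $l$ on targets, and let $\xi_p(y)=l(y,\cdot)s_p(y)+\nabla_yl(y,\cdot)$. From i.i.d. pairs $(p_i,y_i)_{i\le n}$, the KCCSD test computes

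$$\widehat{\mathcal C}=\binom n2^{-1}\sum_{i<j}H_{ij},\qquad H_{ij}=k(p_i,p_j)\,\langle\xi_{p_i}(y_i),\xi_{p_j}(y_j)\rangle .$$

The mean of $\widehat{\mathcal C}$ is $\mathcal C=\|\mathbb E\,k(P,\cdot)\otimes\xi_P(Y)\|^2$. The wild bootstrap compares $\widehat{\mathcal C}$ with replicates in which $H_{ij}$ is multiplied by $\epsilon_i\epsilon_j$, for random signs $\epsilon_i$. With base measure $\gamma$, the exponentiated generalized Fisher divergence (GFD) kernel is

$$k(p,q)=\exp\big(-\|s_p-s_q\|^2_{L^2(\gamma)}/(2\sigma^2)\big).$$

### 2.2 Regular and Misleading Models

Let $\mathcal P$ be the set of densities $p\propto e^f\gamma$ for which $\nabla f$ is $\frac12$-Lipschitz and $|\nabla f(0)|\le\sqrt d/2$. They satisfy $\frac12I\preceq-\nabla^2\log p\preceq\frac32I$ almost everywhere.

**Definition 2.1 (Misleading model).** A model is *$v$-misleading* if $P(Y)\le e^{-v}\gamma(Y)$ with probability at least $1/2$.

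For a calibrated model, this event has probability at most $e^{-v}$.

## 3 Local Calibration Tests

The KCCSD test uses a prediction in two ways. It evaluates the score at the target, and it compares the prediction with the other predictions. We allow both uses to be far more general.

The *view* of radius $\varrho$ of a pair $(p,y)$ is the restriction $o=s_p|_{B(y,\varrho)}$. For $\varrho=0$ it is the vector $s_p(y)$.

**Definition 3.1 (Local test).** Let $\Psi$ be a measurable $\{0,1\}$-valued function of a random seed and of $n$ arbitrary triples $(p_i,y_i,o_i)$. The associated test evaluates $\Psi$ with $o_i$ equal to the view of $(p_i,y_i)$, and rejects if $\Psi=1$. It is *$(\varrho,V)$-local* if the views have radius $\varrho$ and, whenever the seed and all triples but the $i$-th are fixed, the family

$$\big\{\{(y_i,o_i):\Psi=1\}\ :\ p_i\in\mathcal P\big\}$$

has VC dimension at most $V$. We call $V$ the *capacity*.

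Neither computation nor the use of the views is restricted. For $\varrho>0$, capacity zero already allows:

- derivatives of the score of every order at the target, and finite differences inside the ball;
- local scoring rules that depend on the score and its derivatives (Parry et al., 2012);
- Langevin paths started at the target and stopped when they leave the ball.

**Proposition 3.2 (Kernel tests are local).** Let $H_{ij}=\sum_{r=1}^RK^r_{ij}h^r_{ij}$. Here the $K^r_{ij}$ are arbitrary functions of the seed and all predictions, and the $h^r_{ij}$ are arbitrary functions of the seed and all targets and views. Then the test based on $\sum_{i<j}H_{ij}$, with a fixed threshold or the wild bootstrap, has capacity at most $CR^2n^3$.

In particular, every KCCSD test with scalar kernels is $(0,Cn^3)$-local. So is the test of Widmann et al. (2021) with a fixed tensor-product kernel and either threshold.

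Section A contains the proof. The proposition covers exact and estimated GFD kernels, their kernelized versions, and diffusion-based kernels, for any base measure chosen without the targets. It also covers median heuristics and kernels learned on separate data.

## 4 Lower Bounds for Local Tests

**Theorem 4.1 (Locality barrier).** Let $v\ge4$, and consider one of the following regimes.

| Regime | Radius | Exponent $\Lambda$ |
|---|---|---|
| (a) | $\varrho=0$ | $\sqrt{d/v}$ |
| (b) | $\varrho\le(v/d)^{1/4}$ | $\sqrt{d/v}$ |
| (c) | any $\varrho\ge0$ | $\big(d/(v+\varrho^2)\big)^{1/3}$ |

Assume $\Lambda\ge C\log d$, and put $\varepsilon=e^{-c\Lambda}$. There are a random input $X$ and maps $X\mapsto P_{|X}\in\mathcal P$ and $X\mapsto Q_{|X}\in\mathcal P$ with the following properties. Let $Y\mid X\sim P_{|X}$ under $\mathbb P_0$, so that the model is calibrated, and let $Y\mid X\sim Q_{|X}$ under $\mathbb P_1$.

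1. Under $\mathbb P_1$, we have $P(Y)\le e^{-v}\gamma(Y)$ with probability at least $1-e^{-v/4}-\varepsilon$. In particular, the model is $v$-misleading.
2. Under $\mathbb P_1$, the coverage at every level $1-\alpha\in(0,1)$ is at most $2(d/v^2+\varepsilon)/\alpha$.
3. Every $(\varrho,V)$-local test on $n$ i.i.d. pairs satisfies
$$\big|\mathbb P_1(\text{reject})-\mathbb P_0(\text{reject})\big|\le n\sqrt{V+1}\;\varepsilon .$$

In regime (a), $Q_{|X}=\gamma$. In regimes (a) and (b), $\mathbb E\,\mathrm{TV}(P,\gamma)\ge1-2e^{-v}-\varepsilon$.

The proof occupies Sections B–E. The two laws do not depend on the test, so the test may be tuned to them. Taking $v=\sqrt d\log d$ gives the following.

**Corollary 4.2 (Undetected loss of coverage).** Fix $\alpha\in(0,1)$ and a radius $\varrho=o(\sqrt d/\log^{3/2}d)$. There are models with predictions and true posteriors in $\mathcal P$ whose coverage at level $1-\alpha$ tends to zero, and which have the following property. Consider any local test of radius $\varrho$ and capacity polynomial in $n$ and $d$, with size at most $0.1$ on calibrated models with predictions in $\mathcal P$. To reach power $0.2$, it needs $n=d^{\omega(1)}$. If $\varrho\le d^{-1/8}$, it needs $n\ge\exp(\Omega(d^{1/4}/\sqrt{\log d}))$.

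**The constructions.** In all regimes, $X$ is a stationary Gaussian field with frequencies of order $\sqrt\Lambda$. Sampling $Y$ from an exponential tilt of such a field is nearly equivalent to drawing $Y\sim\gamma$ and adding a bump to the field at $Y$. This is the planting argument (Achlioptas and Coja-Oghlan, 2008; Montanari et al., 2015).

In regime (a), the hypotheses differ by a bump whose gradient vanishes at its centre. One more derivative would expose this example. Indeed, $\langle s_p,\nabla f\rangle+\Delta f$ has mean zero under $p$ and mean $\|\nabla f\|^2_{L^2(\gamma)}$ under $\gamma$.

Regime (b) rules out such repairs, with the same exponent. There the hypotheses differ by a bump that is exactly constant on a ball.

Regime (c) reaches much larger radii by a different mechanism. The prediction is close to $\gamma$ in total variation, but it is lowered on a wide plateau that carries the true posterior.

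To control the global summary, we hide exponentially many independent bits in one field, as in one-way communication lower bounds (Kremer et al., 1999; see also Ben-David et al., 2002). The difficulty is that views are exact and infinite-dimensional, so even tiny interference between bumps could leak these bits. We cancel the interference exactly, using a field whose Cameron–Martin space is closed under multiplication.

## 5 Sharpness of the Bounds

### 5.1 The Radius

**Proposition 5.1 (Large views suffice).** There is a $(6\sqrt d,0)$-local test that has level $\alpha$ on all calibrated models with predictions in $\mathcal P$. If $v\ge\log(2n/\alpha)$, it has power at least $1-(2/3)^n$ against every $v$-misleading model with predictions and true posteriors in $\mathcal P$.

The alternatives of Corollary 4.2 can thus be detected from a constant number of pairs. The radius at which polynomial sample size becomes possible is $\sqrt d$, up to a factor $O(\log^{3/2}d)$. This test integrates over the ball, and we make no claim about its running time.

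### 5.2 The Choice of Kernels

**Proposition 5.2 (Near-optimality of the GFD kernel).** Let $4\le v\le d$. Use the exact exponentiated GFD kernel with $\sigma^2=d$, and $l(y,y')=e^{-|y-y'|^2/(2d)}$. Reject when $\widehat{\mathcal C}\ge t_n:=d\sqrt{50/(n\alpha)}$.

This test has level $\alpha$ on all calibrated models with predictions in $\mathcal P$. If

$$n\ge\alpha^{-1}d^{\,C\sqrt{d/v}},$$

it has power at least $1-\alpha$ against every $v$-misleading model with predictions in $\mathcal P$ for which $Y\sim\gamma$ is independent of $X$. With the wild bootstrap threshold, the power is at least $1-\alpha-1/(n-1)$.

Regime (a) lies in this class of alternatives. For $4\le v\le cd/\log^2d$, the worst-case sample complexity $n^*$ of the best KCCSD test with scalar kernels, at size $0.1$ and power $0.9$, therefore satisfies

$$c\sqrt{d/v}\ \le\ \log n^*\ \le\ C\sqrt{d/v}\,\log d .$$

Both propositions are proved in Section F.

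## 6 Conclusion

Score-based calibration tests can miss an almost total loss of coverage without any multimodality. Better scalar kernels do not remove this worst case, and neither do higher derivatives of the score. A test of polynomial capacity must relate the density at the target to the density at a distance of nearly $\sqrt d$.

Our results have three limits. We prove no matching upper bound on the exponents in regimes (b) and (c). Operator-valued kernels of unrestricted capacity are not covered. Finally, the hard predictions have no short description. This is unavoidable for a bound in terms of capacity alone, because a test of capacity $V$ can read any prediction specified by $V$ bits.

# Supplementary Material

## A Capacity of Kernel Tests

Fix the seed and all triples but one. The remaining prediction enters only through the vector $(K^r_{ij})\in\mathbb R^m$, where $m\le Rn^2$. The decision is determined by the signs of $\sum_{i<j}H_{ij}-t$ and of $\sum_{i<j}(1-\epsilon_i\epsilon_j)H_{ij}$ for $\epsilon\in\{\pm1\}^n$. For each value of the remaining $(y,o)$, these are $2^n+1$ affine functions on $\mathbb R^m$.

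Any $J$ affine functions on $\mathbb R^m$ have at most $(2J+1)^m$ sign patterns. Shattering $N$ points therefore requires $2^N\le(2^{n+3}N)^m$. This gives $N\le Cm(n+\log m)\le CR^2n^3$.

For the test of Widmann et al., the $(i,j)$ term is

$$k(p_i,p_j)\big[l(y_i,y_j)-\mathbb E_{z'\sim p_j}l(y_i,z')\big]+k(p_i,p_j)\,\mathbb E_{z\sim p_i}\big[\mathbb E_{z'\sim p_j}l(z,z')-l(z,y_j)\big].$$

With the other pairs fixed, this is affine in two numbers determined by $p_i$, with coefficients determined by $y_i$. The same count applies with $m\le2n$. This proves Proposition 3.2. ∎

## B A Gaussian Field with a Flat-Topped Bump

Sections B–D use two parameters $L$ and $\lambda$ with

$$C\log d\le L\le d,\qquad 0<\lambda\le\sqrt d/L,$$

where $C$ is sufficiently large. Constants and fixed powers of $d$ can then be absorbed into bounds of the form $e^{-cL}$.

### B.1 Construction

Fix a smooth, even, $2\pi$-periodic function $w$ with mean zero and $w=1$ on $[-1,1]$. Write $w(t)=\sum_{a\ge1}w_a\cos(at)$. Let $U$ be uniform on the unit sphere. Let $\mu_0$ be the law of $a\sqrt L\,U$, where $a$ is drawn independently with probability proportional to $|w_a|$. Define

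$$\mu=\sum_{j\ge1}\pi_j\,\mu_0^{*j},\qquad \pi_j\propto j^{-8},\qquad\sum_j\pi_j=1 .$$

If $i+i'=j$, one of $i,i'$ is at least $j/2$. Hence $\sum_{i+i'=j}\pi_i\pi_{i'}\le2^9\pi_j$. Together with Minkowski's inequality, this gives

$$\mu*\mu\le2^9\mu,\qquad\int|\omega|^6\,d\mu\le CL^3. \tag{B.1}$$

Let $\mathcal H$ be the Hilbert space of real functions $h(x)=\int e^{i\langle\omega,x\rangle}m(\omega)\,d\mu(\omega)$, with norm $\|h\|=\|m\|_{L^2(\mu)}$. We call $m$ the multiplier of $h$. Elements of $\mathcal H$ are $C^2$ and satisfy $\sup|h|\le\|h\|$. We write $h_y=h(\cdot-y)$. Put

$$\kappa(x)=\int e^{i\langle\omega,x\rangle}d\mu(\omega),\qquad\chi(x)=\mathbb E\,w\big(\sqrt L\,\langle U,x\rangle\big).$$

Then

$$\kappa(0)=1,\qquad\nabla\kappa(0)=0,\qquad\chi=1\ \text{ on }B(0,L^{-1/2}). \tag{B.2}$$

The function $\chi$ is the Fourier transform of a rotation-invariant signed measure whose total variation measure is at most $C\mu$. So each of the four *profiles* $0,\kappa,\chi,\kappa-\chi$ has a real, radial multiplier bounded by $C$.

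**Lemma B.1.** Let $\psi$ be a profile.

1. The space $\mathcal H$ is closed under products, and $\|\cdot\|_*=2^{9/2}\|\cdot\|$ is submultiplicative.
2. For independent $y,y'\sim\gamma$, we have $\mathbb E\|\psi_y\psi_{y'}\|_*^2\le e^{-cL}$.
3. If $|y-y'|\ge\sqrt d$, then $|\langle\psi_y,\psi_{y'}\rangle|\le e^{-cL}$.

*Proof.* (1) This is the classical argument for subconvolutive weights. Let $h,h'$ have multipliers $m,m'$. Draw $\omega_1,\omega_2\sim\mu$ independently, and put $\zeta=\omega_1+\omega_2$ and $\bar m(\zeta)=\mathbb E[m(\omega_1)m'(\omega_2)\mid\zeta]$. The product $hh'$ has multiplier $\bar m\,d(\mu*\mu)/d\mu$. By (B.1) and Jensen's inequality,

$$\|hh'\|^2\le2^9\,\mathbb E|\bar m(\zeta)|^2\le2^9\|h\|^2\|h'\|^2. \tag{B.3}$$

(2) We use spherical concentration in the following form. A uniform unit vector in dimension at least $d-1$ lies at distance at least $1/2$ from any independent line through the origin, except with probability $Ce^{-d/4}$. Apply this to one summand of $\mu_0^{*j}$, conditionally on the others. It gives

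$$\mu\big(|\omega|<\sqrt L/2\big)\le Ce^{-d/4}. \tag{B.4}$$

Let $(\omega_1',\omega_2')$ be a conditionally independent copy of $(\omega_1,\omega_2)$ given $\zeta$. The multiplier of $\psi_y$ is $m(\omega)e^{-i\langle\omega,y\rangle}$, and $\omega_2-\omega_2'=-(\omega_1-\omega_1')$. Expanding $|\bar m|^2$ in (B.3) and integrating over $y,y'$ yields

$$\mathbb E\|\psi_y\psi_{y'}\|^2\le C\,\mathbb E\,e^{-|\omega_1-\omega_1'|^2}.$$

Outside an event of probability $Ce^{-d/4}$, the component of $\omega_1$ orthogonal to $\zeta$ has length

$$\frac{|\omega_1||\omega_2|\sin\angle(\omega_1,\omega_2)}{|\omega_1+\omega_2|}\ge\frac{\min(|\omega_1|,|\omega_2|)}4\ge\frac{\sqrt L}8 .$$

By rotation invariance, its direction given $\zeta$ is uniform in $\zeta^\perp$ and independent of $\omega_1'$. So $|\omega_1-\omega_1'|\ge\sqrt L/16$ except with probability $Ce^{-d/4}$, which proves (2).

(3) The coordinate $U_1$ has density proportional to $(1-s^2)^{(d-3)/2}$ on $[-1,1]$. In the integral defining $\mathbb Ee^{itU_1}$, move the contour to $s=x+i\eta(1-x^2)$, $x\in[-1,1]$. On this contour, $|1-s^2|\le(1-x^2)e^{2\eta^2}$ and $|ds|\le e^{2\eta^2}dx$. Thus, for $t,\eta>0$,

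$$|\mathbb Ee^{itU_1}|\le e^{d\eta^2}\,\mathbb Ee^{-t\eta(1-U_1^2)}\le e^{d\eta^2}\big(e^{-t\eta/2}+2e^{-d/4}\big).$$

For $t\ge\sqrt{Ld}/2$ and $\eta=\sqrt{L/d}/8$, this is at most $3e^{-L/64}$. Since

$$\langle\psi_y,\psi_{y'}\rangle=\int m(\omega)^2\;\mathbb Ee^{i|\omega||y-y'|U_1}\,d\mu(\omega),$$

the claim follows from (B.4). ∎

### B.2 Planted Laws

Let $G$ be the centred Gaussian field with covariance $\kappa(x-x')$. Its Cameron–Martin space is $\mathcal H$. Let $W$ be the associated isonormal process, which is a measurable function of $G$ and satisfies $W(\kappa_y)=G(y)$.

The Cameron–Martin theorem states that, for $h\in\mathcal H$, the law of $G+h$ has density $\exp(W(h)-\|h\|^2/2)$ with respect to that of $G$. In particular, these laws are within $\|h\|/2$ in total variation.

For a profile $\psi$ with multiplier $m$, the field $G^\psi(y)=W(\psi_y)$ is stationary with spectral measure $m^2\mu$. By (B.1) it has a $C^2$ version. Note that $G^\kappa=G$.

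The *planted law* $\mathbb M_\psi$ is the law of $(X,Y)=(G+\lambda\psi_Y,Y)$, where $Y\sim\gamma$ is independent of $G$. Its density is

$$\frac{d\mathbb M_\psi}{d\mathbb M_0}=\exp\big(\lambda G^\psi(Y)-\lambda^2\|\psi\|^2/2\big). \tag{B.5}$$

**Lemma B.2.** The marginal density $D_\psi=e^{-\lambda^2\|\psi\|^2/2}\int e^{\lambda G^\psi}d\gamma$ satisfies $\mathbb E(D_\psi-1)^2\le e^{-cL}$. Hence the laws of $G+\lambda\psi_Y$ and $G$ are within $e^{-cL}$ in total variation.

*Proof.* For independent $y,y'\sim\gamma$, we have $\mathbb ED_\psi^2=\mathbb E\exp(\lambda^2\langle\psi_y,\psi_{y'}\rangle)$. The event $|y-y'|<\sqrt d$ has probability at most $e^{-d/16}$. By Lemma B.1(3),

$$\mathbb ED_\psi^2\le\exp(\lambda^2e^{-cL})+e^{C\lambda^2-d/16}.$$

Now use $\lambda^2\le d/L^2$ and $\mathbb ED_\psi=1$. ∎

## C Indistinguishability of Planted Laws

**Lemma C.1.** Let $(\phi,r)$ be $(\kappa,0)$ or $(\chi,L^{-1/2})$. Let $\Theta(X,y,o)\in\{0,1\}$ be measurable. Suppose that the sets $\{(y,o):\Theta(X,y,o)=1\}$, indexed by $X$, have VC dimension at most $V$. Then, with $o=\nabla X|_{B(Y,r)}$,

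$$\big|\mathbb E_{\mathbb M_\kappa}\Theta(X,Y,o)-\mathbb E_{\mathbb M_{\kappa-\phi}}\Theta(X,Y,o)\big|\le\sqrt{V+1}\,e^{-cL}.$$

*Proof.* Let $\delta=e^{-cL}$ bound both the expectation in Lemma B.1(2) and the total variation distance in Lemma B.2. Put $N=\lceil\delta^{-1/32}\rceil$. Draw $y_1,\dots,y_N\sim\gamma$, uniform bits $\sigma_1,\dots,\sigma_N$, and $G$, all independently. Write $\phi_j=\phi_{y_j}$.

**Step 1: removing interference.** Let $\mathcal E$ be the event that $\|\phi_i\phi_j\|_*\le\delta^{1/4}$ for all $i\ne j$. By Markov's inequality, $\mathcal E$ fails with probability at most $N^2\delta^{1/2}$. On $\mathcal E$, define

$$e_j=\phi_j\Big(1-\prod_{i\ne j}(1-\phi_i)\Big),\qquad\tilde\phi_j=\frac{\phi_j-e_j}{1-e_j}.$$

The function $e_j$ is a signed sum of the products $\phi_j\prod_{i\in S}\phi_i$ over nonempty sets $S\not\ni j$. Each such product splits into $\lceil|S|/2\rceil$ pairs and at most one further factor. Therefore

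$$\|e_j\|_*\le C\big((1+\delta^{1/8})^N-1\big)\le CN\delta^{1/8}\le\tfrac12 .$$

So $\tilde\phi_j$ is well defined, and $\tilde\phi_j-\phi_j=-(1-\phi_j)\sum_{a\ge1}e_j^a$ belongs to $\mathcal H$, with norm at most $CN\delta^{1/8}$. Moreover,

$$1-\tilde\phi_j=\frac{1-\phi_j}{1-e_j},\qquad\tilde\phi_j=\frac{\phi_j\prod_{i\ne j}(1-\phi_i)}{1-e_j}.$$

By (B.2), both $1-\phi_i$ and its gradient vanish on $B(y_i,r)$. Hence

$$\nabla\tilde\phi_j=0\ \text{ on }B(y_i,r)\quad\text{for all }i,j. \tag{C.1}$$

Off $\mathcal E$ we set $\tilde\phi_j=0$, so that (C.1) always holds.

**Step 2: hiding the bits.** Put

$$X=G+\lambda\sum_j(\kappa_{y_j}-\sigma_j\tilde\phi_j),\qquad X^\circ=G+\lambda\sum_j(\kappa_{y_j}-\sigma_j\phi_j).$$

Apply the Cameron–Martin bound conditionally on the points and bits. It shows that the laws of $(X,(y_j),\sigma)$ and $(X^\circ,(y_j),\sigma)$ are within

$$\delta'=N^2\delta^{1/2}+C\lambda N^2\delta^{1/8}$$

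in total variation.

Now fix $j$ and condition on $\sigma$. The bumps in $X^\circ$ with index $i\ne j$ are independent, and we remove them one at a time. By Lemma B.2, each removal changes the law of $(X^\circ,y_j)$ by at most $\delta$. So, given $\sigma_j=b$, that law is within $N\delta$ of $\mathbb M_{\kappa-b\phi}$.

Let $o_j=\nabla X|_{B(y_j,r)}$ and $\Theta_j=\Theta(X,y_j,o_j)$. We obtain

$$\Big|\mathbb E[(2\sigma_j-1)\Theta_j]-\tfrac12\big(\mathbb E_{\mathbb M_{\kappa-\phi}}\Theta-\mathbb E_{\mathbb M_\kappa}\Theta\big)\Big|\le N\delta+2\delta'. \tag{C.2}$$

**Step 3: counting.** Condition on $G$ and the points. By (C.1), the pairs $(y_j,o_j)$ do not depend on $\sigma$. By the Sauer–Shelah lemma, the vector $(\Theta_j)_{j\le N}$ lies in a set of at most $(N+1)^V$ binary vectors, and this set does not depend on $\sigma$. The maximal inequality for Rademacher sums gives

$$\Big|\mathbb E\,\frac1N\sum_j(2\sigma_j-1)\Theta_j\Big|\le\sqrt{\frac{2V\log(N+1)}N}.$$

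Average (C.2) over $j$. Since $\lambda\le\sqrt d$, we have $N\delta+2\delta'\le C\sqrt d\,\delta^{1/16}$, and the lemma follows. ∎

## D From Fields to Log-Concave Densities

Call $y$ *regular* for a function $X$ if, for all $z\in B(y,1)$ and $z'\in\mathbb R^d$,

$$|X(z)|\le C_1\sqrt d,\qquad|\nabla X(z)|\le C_1\sqrt L,$$
$$|X(z')-X(z)-\langle\nabla X(z),z'-z\rangle|\le C_1\frac{L}{\sqrt d}\,|z'-z|^2 .$$

**Lemma D.1.** There is a universal $C_1\ge1$ such that, for every profile $\psi$, each fixed point is regular for $G^\psi$ except with probability $Ce^{-d}$. Under $\mathbb M_\psi$, both $0$ and $Y$ are regular for $X$ except with probability $e^{-cd}$.

*Proof.* By stationarity, take the fixed point to be $0$. Let $\ell=\sqrt{d/L}\ge1$ and $Z(x)=G^\psi(\ell x)$. By (B.1) and isotropy, $\int|\ell\langle\omega,e\rangle|^6m^2\,d\mu\le C$ for all unit vectors $e$. So the processes

$$Z(x),\qquad\langle\nabla Z(x),e\rangle,\qquad\langle e,\nabla^2Z(x)e\rangle$$

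have variance at most $C$ and are $C$-Lipschitz in $L^2$ as functions of $(x,e)$.

Let $T\ge1$. Sudakov–Fernique comparison with a linear Gaussian process on $\mathbb R^{2d}$ bounds their expected suprema over $|x|\le T$, $|e|=1$ by $CT\sqrt d$. By Gaussian concentration, their absolute values on this set are at most $CT\sqrt d$, except with probability $Ce^{-T^2d}$. A union bound over $T=1,2,4,\dots$ gives, except with probability $Ce^{-d}$,

$$|Z(x)|+|\nabla Z(x)|+\|\nabla^2Z(x)\|_{\rm op}\le C\sqrt d\,(1+|x|)\quad\text{for all }x .$$

For $|x|\le1$, the first-order Taylor remainder of $Z$ at $x'$ is then at most $C\sqrt d\,|x'-x|^2$. Indeed, if $|x'-x|\le1$ we use the Hessian bound, and otherwise we bound the three terms separately. Rescaling proves the first claim.

By (B.5) and Cauchy–Schwarz, $\mathbb M_\psi(A)\le e^{C\lambda^2}\mathbb M_0(A)^{1/2}$ for every event $A$. This gives the second claim. ∎

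We use Bernard's (2010) form of the regularization of Lasry and Lions (1986). Define

$$T_tF(x)=\inf_z\Big\{F(z)+\frac{|z-x|^2}{2t}\Big\},\qquad S_tF=-T_t(-F),\qquad\mathcal R=S_2T_4S_2 .$$

Call a quadratic $q(z)=a+\langle b,z\rangle+\tau|z|^2$ *admissible* if $|\tau|\le1/8$.

**Lemma D.2.** If $q_-\le F\le q_+$ for admissible quadratics $q_\pm$, then $q_-\le\mathcal RF\le q_+$, and $\nabla\mathcal RF$ is $\frac12$-Lipschitz. In particular, if $q_-(z)=q_+(z)$, then $\mathcal RF$ has the same value and gradient as $q_\pm$ at $z$.

*Proof.* Direct calculation gives $T_2S_2q=S_2T_2q=q$ for admissible $q$. Since $T_4=T_2T_2$, we get $\mathcal Rq=q$. The operator $\mathcal R$ is monotone, which gives the two bounds.

The function $\mathcal RF+|\cdot|^2/4$ is a supremum of affine functions, so it is convex. Similarly, $u=T_4S_2F-|\cdot|^2/8$ is concave. Therefore

$$\mathcal RF(x)-|x|^2/4=\sup_z\big\{u(z)-|z-2x|^2/8\big\}$$

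is concave, as a partial supremum of a jointly concave function. These two properties imply that $\mathcal RF$ is differentiable with a $\frac12$-Lipschitz gradient. ∎

From now on, assume that

$$\lambda\le\frac{\sqrt d}{100\,C_1L}. \tag{D.1}$$

For a $C^2$ function $X$, put $f_X=\mathcal R(\lambda X)$ if $0$ is regular for $X$, and $f_X=0$ otherwise. Let $\Pi(X)\propto e^{f_X}\gamma$.

Suppose that $0$ is regular. Then (D.1) and Lemma D.2 show that $|\lambda X(z)|$ and $|f_X(z)|$ are at most $(d+|z|^2)/50$. They also show that, for every regular $y$,

$$f_X=\lambda X\quad\text{and}\quad\nabla f_X=\lambda\nabla X\qquad\text{on }B(y,1). \tag{D.2}$$

In particular $|\nabla f_X(0)|\le\sqrt d/100$. Hence $\Pi(X)\in\mathcal P$ for every $X$.

**Lemma D.3.** Let $\psi$ be a profile, and let $Y\mid G\sim\Pi(G^\psi)$. Then the law of $(G,Y)$ is within $e^{-cL}$ of $\mathbb M_\psi$ in total variation. Moreover, $\log\int e^{f_G}d\gamma\ge\lambda^2/2-1$ except with probability $e^{-cL}$.

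*Proof.* Write $F=\lambda G^\psi$ and $f=f_{G^\psi}$. Let $I$ be the set of points that are not regular for $G^\psi$, and suppose that $0\notin I$. Jensen's inequality gives $\int e^Fd\gamma\ge e^{-d/25}$. By (D.2) and Cauchy–Schwarz,

$$\frac{\int|e^f-e^F|\,d\gamma}{\int e^F\,d\gamma}\le e^{d/25}\Big(\gamma(I)\int e^{(d+|z|^2)/25}d\gamma\Big)^{1/2}\le e^{d/10}\gamma(I)^{1/2}. \tag{D.3}$$

By Lemma D.1, the right side has mean at most $Ce^{-2d/5}$. The left side bounds the total variation distance between $\Pi(G^\psi)$ and the density proportional to $e^F\gamma$. By (B.5), the latter is the conditional law of the target under $\mathbb M_\psi$. Lemma B.2 compares the marginal laws of the field, and the first claim follows.

For the second claim, take $\psi=\kappa$, so that $\int e^Fd\gamma=e^{\lambda^2/2}D_\kappa$. Then apply Markov's inequality to Lemma B.2 and to (D.3). ∎

## E Proof of Theorem 4.1

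Take $L=c_0\Lambda$, where $c_0\le1$ is a sufficiently small universal constant. Under both hypotheses the input $X$ has the law of $G$. Below, "close" means within $e^{-cL}$ in total variation, and "typically" means except with probability $e^{-cL}$.

### E.1 Regimes (a) and (b)

Let $\lambda^2=8v$, so that (D.1) holds. Take $(\phi,r)=(\kappa,0)$ in regime (a) and $(\phi,r)=(\chi,L^{-1/2})$ in regime (b). In both cases $\varrho\le r\le1$. Define

$$P_{|G}=\Pi(G),\qquad Q_{|G}=\Pi(G^{\kappa-\phi}).$$

In regime (a), $Q_{|G}=\Pi(0)=\gamma$. By Lemma D.3, $\mathbb P_0$ is close to $\mathbb M_\kappa$, and $\mathbb P_1$ is close to $\mathbb M_{\kappa-\phi}$.

Write $f=f_X$. By Lemma D.1 and (D.2), under both planted laws the view is typically $z\mapsto\lambda\nabla X(z)-z$. Also, typically,

$$f(Y)=8v+\lambda G(Y)\ \text{ under }\mathbb M_\kappa,\qquad f(Y)=\lambda G(Y)\ \text{ under }\mathbb M_{\kappa-\phi}\text{ and }\mathbb M_0. \tag{E.1}$$

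Here $G$ is the field before planting, so $G(Y)$ is standard normal and independent of $Y$.

By Lemma D.3, typically $\log\int e^fd\gamma\ge4v-1\ge3v$. The event $\lambda G(Y)>2v$ has probability at most $e^{-v/4}$. This proves part 1.

By (E.1), the set $\{f>4v\}$ has expected $P$-mass at least $1-e^{-v}-e^{-cL}$ and expected $\gamma$-mass at most $e^{-v}+e^{-cL}$. This proves the bound on $\mathbb E\,\mathrm{TV}(P,\gamma)$.

### E.2 Regime (c)

Take equality in (D.1). Let $\Phi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Define

$$F=-2v\,\Phi(X/\lambda),\qquad f=\mathcal RF,\qquad P_{|X}\propto e^f\gamma,\qquad Q_{|X}=\Pi(X).$$

By Lemma D.2, $-2v\le f\le0$ and $\nabla f$ is $\frac12$-Lipschitz. Since $f(z+2\nabla f(z))\ge f(z)+|\nabla f(z)|^2$, we get $|\nabla f|^2\le2v\le d/4$. So $P_{|X}\in\mathcal P$.

Let $R=\varrho+4\sqrt v$. Then $L^{3/2}R\le\sqrt{17}\,c_0^{3/2}\sqrt d$. For small $c_0$, this implies $\lambda^2\ge L$. It also implies that, for every regular $y$ and all $z\in B(y,R)$,

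$$|X(z)-X(y)|\le C_1\sqrt L\,R+C_1LR^2/\sqrt d\le\lambda/6 .$$

Let $b\in\{0,1\}$. Under $\mathbb M_{b\kappa}$, typically $Y$ is regular and $|X(Y)-b\lambda|\le\lambda/6$. Then $F=-2vb$ on $B(Y,R)$. For $z\in B(Y,\varrho)$ and all $z'$, it follows that

$$|F(z')-F(z)|\le2v\,\mathbf 1\{|z'-z|>4\sqrt v\}\le|z'-z|^2/8 .$$

Lemma D.2 now shows that, typically under $\mathbb M_{b\kappa}$,

$$f=-2vb\quad\text{and}\quad\nabla f=0\qquad\text{on }B(Y,\varrho). \tag{E.2}$$

So the view is typically $z\mapsto-z$ for both values of $b$.

Taking $b=0$ gives $\mathbb E\,\gamma(f\ne0)\le e^{-cL}$. Since $f\le0$, we have $P\ge\gamma$ on $\{f=0\}$, and hence $\mathrm{TV}(P,\gamma)\le\gamma(f\ne0)$. Thus $\mathbb P_0$ is close to $\mathbb M_0$. By Lemma D.3, $\mathbb P_1$ is close to $\mathbb M_\kappa$.

Finally, typically $\int e^fd\gamma\ge1/2$. So under $\mathbb P_1$, typically $P(Y)/\gamma(Y)\le2e^{-2v}\le e^{-v}$. This proves part 1.

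### E.3 Coverage

In all regimes, $u(y)=f(y)-(|y|^2-d)/2$ equals $\log P(y)$ up to a term that does not depend on $y$. By (E.1) and (E.2), under each of the two planted laws $u(Y)$ typically equals a variable of variance at most $8v+d/2\le d$. The mean of this variable for the null exceeds its mean for the alternative by at least $2v$.

Let $u_0$ be the midpoint of the two means, and let $\eta=d/v^2+e^{-cL}$. Chebyshev's inequality gives

$$\mathbb P_0\big(u(Y)<u_0\big)\le\eta,\qquad\mathbb P_1\big(u(Y)\ge u_0\big)\le\eta .$$

By the first bound and Markov's inequality, $\{u\ge u_0\}$ has $P$-mass at least $1-\alpha$, except with probability $\eta/\alpha$ over $X$. When it has this mass, it contains the highest density region. The coverage under $\mathbb P_1$ is therefore at most $\eta+\eta/\alpha$. This proves part 2.

### E.4 Power

Replace the law of the pairs by $\mathbb P_1$ one at a time, starting from $\mathbb P_0^{\otimes n}$. At step $i$, condition on the seed and on the other pairs.

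In every regime, the two candidate laws of $(X_i,Y_i)$ are close to the two planted laws of Lemma C.1. In regime (c) we use $(\phi,r)=(\kappa,0)$. Under both planted laws, the view typically equals one and the same function of $(Y_i,\nabla X_i|_{B(Y_i,r)})$.

Substitute this function for $o_i$, and $P_{|X_i}$ for $p_i$, in $\Psi$. Substitution does not increase the VC dimension, so the resulting function $\Theta$ satisfies the hypothesis of Lemma C.1. Each step therefore changes the rejection probability by at most $\sqrt{V+1}\,e^{-cL}$. Summing over the $n$ steps proves part 3. ∎

## F Upper Bounds

### F.1 Proof of Proposition 5.1

For $p\in\mathcal P$, integration by parts gives

$$d=-\mathbb E_p\langle Y,s_p(Y)\rangle\ge\tfrac12\mathbb E_p|Y|^2-\tfrac12\sqrt d\;\mathbb E_p|Y| .$$

So $\mathbb E_p|Y|\le2\sqrt d$. Concentration for $\frac12$-strongly log-concave laws then gives $p(|Y|>3\sqrt d)\le e^{-d/4}$.

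Define

$$E_i=\gamma(y_i)\int_{B(y_i,6\sqrt d)}\frac{p_i(z)}{p_i(y_i)}\,dz .$$

The logarithm of the ratio is a line integral of the view, so $E_i$ depends only on $(y_i,o_i)$. Reject if $\max_iE_i\ge n/\alpha$. Under calibration, $\mathbb EE_i\le\mathbb E[\gamma(Y)/P(Y)]=1$. Markov's inequality and a union bound give level $\alpha$.

Under the alternative, the events $|y_i|\le3\sqrt d$ and $p_i(y_i)\le e^{-v}\gamma(y_i)$ hold together with probability at least $1/2-e^{-d/4}\ge1/3$. In that case $E_i\ge e^v(1-e^{-d/4})\ge n/\alpha$. Independence of the pairs gives the power bound. ∎

### F.2 Proof of Proposition 5.2

Here, unmarked norms and inner products are those of $L^2(\gamma)$. For $p\propto e^f\gamma$ in $\mathcal P$, write $g=g_p=\nabla f$, so that $\|g\|^2\le d$. Let $g_j$ be its component of Hermite degree $j$. Then $\sum_jj\|g_j\|^2=\|\nabla g\|^2\le d/4$.

The next lemma is a semiconcave analogue of the variance-sensitive inequality of Paouris and Valettas (2018).

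**Lemma F.1.** For $p\in\mathcal P$, we have $\mathrm{KL}(\gamma\|p)\le\sum_{j\ge0}\|g_j\|^2/(j+1)$.

*Proof.* Caffarelli's (2000) theorem states that the Brenier map from $\gamma$ to a $\beta$-strongly log-concave law is $\beta^{-1/2}$-Lipschitz. Write the map to $p$ as $y\mapsto y+h(y)$. Its Jacobian has eigenvalues $\tau_i\in(0,\sqrt2]$ almost everywhere. As in Talagrand (1996), change of variables and integration by parts give

$$\mathrm{KL}(p\|\gamma)=\tfrac12\|h\|^2+\int\sum_i(\tau_i-1-\log\tau_i)\,d\gamma\ge\tfrac12\|h\|^2+\tfrac14\|\nabla h\|^2 .$$

Since $\nabla f$ is $\frac12$-Lipschitz, $\mathbb E_pf-\mathbb E_\gamma f\le\langle g,h\rangle+\frac14\|h\|^2$. Therefore

$$\mathrm{KL}(\gamma\|p)=\mathbb E_pf-\mathbb E_\gamma f-\mathrm{KL}(p\|\gamma)\le\sum_j\Big(\langle g_j,h_j\rangle-\frac{j+1}4\|h_j\|^2\Big).$$

Maximizing each term over $h_j$ proves the lemma. ∎

**Low-degree mass.** Consider an alternative as in the proposition. Since $Y\sim\gamma$ is independent of $P$,

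$$\mathbb E\,\mathrm{KL}(\gamma\|P)=-\mathbb E\log\frac{P(Y)}{\gamma(Y)}\ge\frac v2-\mathbb E\frac{P(Y)}{\gamma(Y)}=\frac v2-1\ge\frac v4 .$$

Let $M=\lceil2\sqrt{d/v}\rceil$. The terms with $j>M$ in Lemma F.1 sum to at most $d/(4M^2)\le v/16$. Hence $\mathbb E\|g_{\le M}\|^2\ge3v/16$.

**A witness.** Let $\mathcal F_k$ and $\mathcal F_l$ be the reproducing kernel Hilbert spaces of $k$ and $l$. For $u\in\mathcal F_k$ and $\varphi\in\mathcal F_l^d$, Gaussian integration by parts gives

$$\mathbb E\big[u(P)\langle g_P,\varphi\rangle\big]\le\sqrt{\mathcal C}\,\|u\|_{\mathcal F_k}\|\varphi\|_{\mathcal F_l^d}. \tag{F.1}$$

Let $e$ range over the orthonormal Hermite basis of vector fields of degree at most $M$. This basis has at most $d(d+1)^M$ elements.

Put $a_p=e^{-\|g_p\|^2/(2d)}\in[e^{-1/2},1]$. Then $k(p,q)=a_pa_q\exp(\langle g_p,g_q\rangle/d)$. Expanding the exponential shows that $u_e(p)=a_p\langle g_p,e\rangle$ has $\mathcal F_k$-norm at most $\sqrt d$.

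Next, put

$$\theta(y)=e^{-|y|^2/(2d)}\sum_{j<5M}\frac{(|y|^2/(2d))^j}{j!}.$$

The function $e^{-|y|^2/(2d)}y^\beta$ has $\mathcal F_l$-norm $\sqrt{d^{|\beta|}\beta!}$. The field $\theta e$ is a combination of such functions with $|\beta|\le11M$, and the absolute values of its coefficients sum to at most $2M^{M/2}$. Since $M\le d$, we get $\|\theta e\|_{\mathcal F_l^d}\le d^{CM}$.

The Poisson tail bound gives $0\le1-\theta(y)\le2^{-5M}e^{|y|^2/(2d)}$, so $\|1-\theta\|_{L^4(\gamma)}\le2^{1-5M}$. By hypercontractivity, $\|q\|_{L^4(\gamma)}\le3^{M/2}\|q\|$ for polynomials $q$ of degree at most $M$. Applying this to each coordinate,

$$\|(1-\theta)g_{\le M}\|\le2^{1-5M}3^{M/2}\|g\|\le\frac{\|g\|}{5M^2}.$$

Sum (F.1) over $e$, with $u=u_e$ and $\varphi=\theta e$. This yields

$$d^{CM}\sqrt{\mathcal C}\ge\mathbb E\big[a_P\langle g,\theta g_{\le M}\rangle\big]\ge e^{-1/2}\frac{3v}{16}-\frac d{5M^2}\ge\frac v{20}.$$

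Thus $\mathcal C\ge d^{-C\sqrt{d/v}}$.

**Level and power.** For the chosen $l$, the squared norm of $\xi_p(y)$ is $|s_p(y)|^2+1$. Under the alternative, $\mathbb E|s_P(Y)|^2\le4d$. Under calibration, integration by parts gives $\mathbb E|s_P(Y)|^2\le3d/2$ and $\mathcal C=0$.

In both cases $\mathbb EH_{12}^2\le25d^2$, so $\operatorname{Var}\widehat{\mathcal C}\le50d^2/n$. Chebyshev's inequality gives level $\alpha$. It also gives power at least $1-\alpha$ once $\mathcal C\ge2t_n$, which holds for the stated $n$.

A wild bootstrap replicate has second moment at most $25d^2/\binom n2$, so it reaches $t_n$ with probability at most $\alpha/(n-1)$. By Markov's inequality, the bootstrap $(1-\alpha)$-quantile reaches $t_n$ with probability at most $1/(n-1)$. This proves the last claim. ∎
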